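# Least Squares, Not Regression, Separates Q-learning from Direct Search for Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal dynamic treatment regimes (DTRs) are estimated either by regression, as in Q-learning, or by direct search over treatment rules. Laha, Sonabend-W, Mukherjee and Cai conjectured that nonparametric Q-learning has slower regret than direct search under Hölder smoothness $\beta$ and a small noise condition with exponent $\alpha$. We prove this for least-squares Q-learning with every basis, kernel and quadratic penalty, whenever $\beta>1$ and the dimension $p$ exceeds an explicit threshold. For $\alpha\le1$ we also identify the size of the gap: least squares behaves as if the smoothness were $(2\beta+\alpha)/(2+\alpha)$. This rate is exact for piecewise polynomials in every dimension $p\ge2$, and no kernel improves it by more than replacing $p$ with $p-\beta$. For regression in general the conjecture is false. Q-learning with a linear smoother whose weights are capped attains the minimax regret for any fixed number of stages, in polynomial time and without propensity scores.

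## 1. Introduction

A DTR assigns a treatment at each stage of care using the patient's history. Q-learning estimates the optimal DTR through a backward sequence of regressions (Murphy, 2005). Direct search instead maximizes an estimate of the value function (Zhao et al., 2015; Laha et al., 2021, 2025). Its optimization problem is harder, and the usual justification is that learning the sign of a treatment effect should be easier than learning the effect.

Laha et al. (2021) gave this belief a quantitative form. Write

$$r(\gamma)=\frac{1+\alpha}{2+\alpha+\gamma}.$$

Making no assumption on the covariate density, they bound the regret of their direct search method by $n^{-r(p/\beta)}$, up to logarithms and optimization error. The corresponding guarantee for Q-learning comes from Qian and Murphy (2011), and has the larger number $p(2+\alpha)/(2\beta)$ in place of $p/\beta$. Laha et al. speculated that there is a real gap. They noted that a proof would need a lower bound on the regret of Q-learning.

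Standard tools do not supply such a bound. Minimax arguments treat all methods alike. A counterexample to one estimator leaves open that another basis, another kernel, or undersmoothing would succeed. Lower bounds for linear estimators, as in Donoho and Johnstone (1998), cannot apply, because we will see that a linear smoother is optimal.

### 1.1. Main contributions

For $\beta>1$, define

$$\kappa=\frac{\min(\alpha,1)(\beta-1)}{2+\alpha},\qquad \beta_\alpha=\beta-\kappa .$$

Thus $1<\beta_\alpha<\beta$, and $\beta_\alpha=(2\beta+\alpha)/(2+\alpha)$ when $\alpha\le1$.

**A lower bound for all least-squares methods.** Theorem 1 shows that least-squares Q-learning has worst-case regret at least of order $n^{-r((p-\beta)/\beta_\alpha)}$. The linear space and the quadratic penalty are arbitrary, and may be chosen knowing $n,\alpha,\beta$. This is polynomially slower than direct search when $p>\beta^2/\kappa$. For $\alpha=1$ and $\beta=2$, the condition is $p>12$.

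**The exact rate of the standard sieve.** Theorem 2 shows that optimally tuned piecewise polynomials have regret of order exactly $n^{-r(p/\beta_\alpha)}$ when $\alpha\le1$ and $p\ge2$. In this range of $\alpha$, the effective smoothness $\beta_\alpha$ in Theorem 1 is therefore sharp. There is no gap when $\beta\le1$.

**A regression method with no gap.** Theorem 3 shows that the minimax rate is restored when least-squares weights are replaced by capped weights.

Section 2 gives the setup, and Sections 3 and 4 state the results. Section 5 discusses related work and Section 6 the limitations. All proofs are in the Supplement.

### 1.2. Notation

The constants $C$ and $c$ may change from line to line. They never depend on $n$, the data distribution, or the spaces and penalties in Definition 1. We write $x\lesssim y$ for $x\le Cy$, $x\asymp y$ when this holds in both directions, and $x\ll y$ for $x/y\to0$. For a measure $\nu$, we write $\nu f=\int f\,d\nu$.

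The Hölder ball $\mathcal C^\beta(L)$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, the highest ones being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

## 2. Mathematical formalism

We observe $n$ independent trajectories with $K$ stages. At stage $k$ the history is $H_k$, the treatment is $A_k\in\{\pm1\}$, and the outcome is $Y_k$. Let $X_k\in[0,1]^{p_k}$ collect the covariates in $H_k$. Thus $X_k$ is a subvector of $X_{k+1}$, and we put $p=p_K$. With $V_{K+1}=0$, define

$$Q_k(H_k,a)=\mathbb E[Y_k+V_{k+1}\mid H_k,A_k=a],\quad V_k=\max_aQ_k(\cdot,a),\quad T_k=\frac{Q_k(\cdot,1)-Q_k(\cdot,-1)}2 .$$

**Assumption A.** Consistency and sequential ignorability hold, $\mathbb P(A_k=a\mid H_k)\ge c_\pi>0$, and $|Y_k|\le B$.

**Assumption B (smoothness).** $Q_k(H_k,a)$ is a function of $X_k$ that belongs to $\mathcal C^\beta(L)$.

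**Assumption C (small noise).** $\mathbb P(|T_k(X_k)|\le s)\le C_0s^\alpha$ for all $s>0$.

Let $\mathcal P$ be the class of distributions satisfying these assumptions. In lower bounds we take $c_\pi\le1/2$, and $B,L,C_0$ larger than constants that do not depend on $n$. Smoothness of the Q-functions themselves is the setting favourable to Q-learning. Assumption C excludes exact ties $T_k=0$, which only strengthens the lower bounds.

By telescoping, the regret of a regime $d$ is

$$\mathrm{Reg}(d)=2\sum_{k=1}^K\mathbb E_d\big[|T_k|\,1\{d_kT_k<0\}\big],\tag{1}$$

where $\mathbb E_d$ is expectation when treatments follow $d$. For an estimator $\hat d$, put $\mathcal R_n(\hat d)=\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathrm{Reg}(\hat d)$.

The following benchmark is essentially known from Audibert and Tsybakov (2007) and Laha et al. (2021).

**Proposition 1.** *We have $\inf_{\hat d}\mathcal R_n(\hat d)\asymp n^{-r(p/\beta)}$. Direct search with known propensity scores attains this rate.*

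## 3. Least-squares Q-learning

### 3.1. Arbitrary bases, kernels and penalties

The lower bound concerns the last regression, so we drop the index $K$.

**Definition 1.** Let $\mathcal G$ and $\mathcal F$ be linear spaces of functions on $[0,1]^p$, with nonnegative quadratic forms $J_0$ and $J$. Assume that $1\in\mathcal F$ and $J(1)=0$. A *least-squares Q-learner* is any estimator whose last rule is $\operatorname{sign}\hat f$, where $(\hat g,\hat f)\in\mathcal G\times\mathcal F$ is any minimizer of

$$\sum_{i=1}^n\big(Y_i-g(X_i)-A_if(X_i)\big)^2+J_0(g)+J(f).\tag{2}$$

We assume that a minimizer exists for every response vector. The spaces and penalties may depend on $n$ and $\mathcal P$, but not on the data. The earlier rules are arbitrary.

The condition on constants says that the treatment main effect is included and unpenalized. With this convention, the definition covers series, spline and wavelet regression, smoothing splines, and kernel ridge or Gaussian process regression with any kernel. The choice $\mathcal G=\{0\}$ gives regression of the modified outcome $AY$ on $X$.

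**Theorem 1.** *Let $K\ge1$, $\alpha>0$, $\beta>1$ and $p>\beta+2$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every least-squares Q-learner satisfies*

$$\mathcal R_n(\hat d)\ge c\,n^{-r((p-\beta)/\beta_\alpha)}.$$

*In particular, if $p>\beta^2/\kappa$, its worst-case regret exceeds that of direct search by a power of $n$.*

The distributions in the proof are trials randomized by fair coins, with homoscedastic noise. Confounding plays no role.

**Remark 1 (why least squares fails).** Suppose the method works at spatial resolution $h$. A Hölder function can be changed freely by $h^\beta$ at points that are $h$ apart. Put many patients on two nearby parallel layers, at distance about $h$ from the decision boundary. A change of size $h^\beta$ on these layers tilts the fit, and the tilt produces a larger error $t$ at the boundary.

Assumption C allows mass $h^\alpha$ on the layers, but only $t^\alpha$ near the boundary. Least squares follows the layers as long as $h^\alpha h^{2\beta}\gtrsim t^\alpha t^2$. This gives $t=h^{(2\beta+\alpha)/(2+\alpha)}$.

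An arbitrary kernel has no resolution and need not produce smooth functions. This is the main difficulty in the proof. We show that either its variance is too large on some design, or its functions become nearly polynomial when averaged over randomly oriented layers.

### 3.2. The exact rate for piecewise polynomials

The upper bounds use the following form of Q-learning. Split the sample into $K$ equal folds. For $k=K,\dots,1$, regress $Y_k+\hat V_{k+1}(X_{k+1})$ on $X_k$ in fold $k$, separately for each treatment, to obtain $\hat Q_k$. Let $\hat d_k$ maximize $\hat Q_k$. Let $\hat V_k$ be $\max_a\hat Q_k(\cdot,a)$ clipped to $[-KB,KB]$.

Let $\hat d_{\theta,m}$ denote this procedure when the regression is ordinary least squares with polynomials of degree at most $m$ on each cube of a grid of mesh $\theta$. Here $1/\theta$ is an integer, and constants may depend on $m$.

**Theorem 2.** *Let $K\ge1$ and $\alpha>0$.*

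*(a) If $\beta>1$, $p\ge2$ and $m\ge1$, then $\inf_\theta\mathcal R_n(\hat d_{\theta,m})\gtrsim n^{-r(p/\beta_\alpha)}$.*

*(b) If $\beta>1$, $\alpha\le1$ and $m\ge\lceil\beta\rceil-1$, then $\theta\asymp n^{-1/(2\beta+\alpha+p)}$ gives $\mathcal R_n(\hat d_{\theta,m})\lesssim n^{-r(p/\beta_\alpha)}$.*

*(c) If $\beta\le1$, then $\theta\asymp n^{-1/((2+\alpha)\beta+p)}$ gives $\mathcal R_n(\hat d_{\theta,0})\lesssim n^{-r(p/\beta)}$.*

The range $\alpha\le1$ includes the generic case in which the treatment effect has a bounded density near zero.

## 4. Q-learning with capped weights

The failure above comes from extrapolation with large weights of both signs. We now rule out such weights directly.

Let $D$ be the dimension of the space of polynomials of degree less than $\beta$, and put $R_l=\lceil4^{l\beta}\rceil$. Fix a query point $x$ and a treatment $a$. Consider the observations with treatment $a$ in the dyadic cube of side $2^{-l}$ that contains $x$. Call the level $l\ge0$ *feasible* if there are weights on these observations such that

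$$\sum_iw_iP(X_i)=P(x)\ \text{ whenever }\deg P<\beta,\qquad \sum_i|w_i|\le D,\qquad \max_i|w_i|\le\frac1{R_l}.\tag{3}$$

At the largest feasible level, take the solution of smallest Euclidean norm and return the weighted sum of the responses. Return zero if no level is feasible.

Feasibility forces $R_l\le n$, so one evaluation needs $O(\log n)$ convex quadratic programs. *Capped Q-learning* uses this regression in the recursion of Section 3.2. It does not use $\alpha$ or the propensity scores.

**Theorem 3.** *Let $K\ge1$ and $\beta>0$, and let Assumptions A and B hold. If $\mathbb P(0<|T_k|\le s)\le C_0s^\alpha$ for all $k$ and $s$, then capped Q-learning satisfies*

$$\mathbb E\,\mathrm{Reg}(\hat d)\lesssim n^{-r(p/\beta)}.$$

*If the nonzero values of $|T_k|$ are bounded away from zero, then $\mathbb E\,\mathrm{Reg}(\hat d)\lesssim1/n$.*

## 5. Connection to related literature

### Comparison of regret bounds

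Each rate in the table has the form $n^{-r(\gamma)}$, so smaller $\gamma$ is better. We take $\alpha\le1<\beta$.

| Method | $\gamma$ | Nature of the result |
|---|---|---|
| Direct search | $p/\beta$ | Minimax (Proposition 1) |
| Capped Q-learning | $p/\beta$ | Minimax (Theorem 3) |
| Any least-squares Q-learner | $(p-\beta)\frac{2+\alpha}{2\beta+\alpha}$ | Lower bound (Theorem 1) |
| Piecewise polynomial least squares | $p\frac{2+\alpha}{2\beta+\alpha}$ | Exact (Theorem 2) |
| Q-learning, through its $L_2$ error | $p\frac{2+\alpha}{2\beta}$ | One-stage upper bound (Qian and Murphy, 2011) |

Audibert and Tsybakov (2007) proved that local polynomial plug-in classifiers are optimal when the covariate density is bounded below. Without that assumption they used empirical risk minimization, and they expected other plug-in procedures to do as well. Kohler and Krzyżak (2007) and Csáji et al. (2024) study local averaging without a density lower bound, for smoothness at most one. Hu et al. (2021) and Wang et al. (2026) obtain fast regret rates for value-based methods. We know of no earlier lower bound in this model that holds for all bases and kernels.

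### Origin of the techniques

Long and Servedio (2010) showed that a few heavily weighted points can mislead convex losses. Amortila et al. (2024) showed that least squares amplifies misspecification under covariate shift, and that a different regression avoids this. Here there is no shift, and the analyst may enlarge the model to remove the misspecification.

Averaging a kernel predictor along a random direction goes back at least to Daniely et al. (2014). Related second-moment bounds appear in Kamath et al. (2020). We also use maximum-determinant designs (Kiefer and Wolfowitz, 1960), leave-one-out leverage bounds (Forster and Warmuth, 2002), barycentric spanners (Awerbuch and Kleinberg, 2008), and polynomial reproduction with bounded weights (Wendland, 2005).

## 6. Discussion

Direct search has a real rate advantage over least-squares Q-learning, but that advantage disappears when the regression is changed. Several questions remain.

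Theorem 1 loses $\beta$ in the dimension, so it leaves open whether a special kernel is minimax for small $p$. We do not claim that $\beta_\alpha$ is sharp for $\alpha>1$. Theorem 2(b) uses the absence of exact ties.

The lower bounds use discrete covariate distributions, which the model allows. They do not cover data-dependent tuning, nonquadratic penalties, or trained neural networks. Finally, the constants in the upper bounds grow exponentially with $K$.

---

## Supplement A. Tools for the lower bounds

Throughout Supplements A and B, $n$ is large, and $t$ and $h$ are negative powers of $n$ up to constants. We write $M=\lfloor nt^{2+\alpha}\rfloor$, which tends to infinity in each application.

Put $x_*=(1,\dots,1)$. Fix a smooth function $\chi$ that equals one on $[0,1/2]^p$ and zero at $x_*$. We will use the following *bump construction*. Any function bounded by $Ch^\beta$ on an $h$-separated subset of $[0,1/2]^p$ extends, by disjoint bumps of radius $h/2$, to a function of Hölder norm $\lesssim1$ that vanishes at $x_*$.

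### A.1. Reduction to one regression

Given a finitely supported distribution $\mu$ and a function $T$, draw $X_K\sim\mu$, and let the treatments be independent fair signs. With $\xi$ another independent fair sign, set

$$Y_K=A_KT(X_K)+\xi,\qquad Y_{K-1}=A_{K-1}-\mathbb E\big[|T(X_K)|\mid X_{K-1}\big],$$

and $Y_k=A_k$ for $k<K-1$. Then $Q_K(x,a)=aT(x)$, and $Q_k(\cdot,a)$ equals $a$ plus a constant for $k<K$. So we need only check smoothness and small noise for $T$. By (1), the regret of a least-squares Q-learner is at least $2\int|T|1\{\hat fT<0\}\,d\mu$. Two distributions with the same $\mu$ will be coupled through the same $(X_i,A_i,\xi_i)$.

Let $n_{x,a}$ count the observations at $x$ with treatment $a$. Let $\mathcal E$ be the event that $n\mu(x)/4\le n_{x,a}\le n\mu(x)$ for every atom $x$ and both $a$. All our atoms have $n\mu(x)\ge n^c$, so Chernoff's bound gives $\mathbb P(\mathcal E)\to1$.

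The fitted values in (2) are unique and linear in the responses. On $\mathcal E$ both treatments occur at every atom, so the same holds for the values of $\hat f$ at the atoms. Adding $sA_i$ to the responses adds $s$ to these values. Define

$$\mathsf B(g,f)=\sum_i(g(X_i)+A_if(X_i))^2+J_0(g)+J(f).$$

The fit to responses $Z$ satisfies $\mathsf B(\hat g,\hat f)=\sum_iZ_i(\hat g(X_i)+A_i\hat f(X_i))$, and hence $\mathsf B(\hat g,\hat f)\le\sum_iZ_i^2$. Write $f_W$ for the contrast fitted to the noiseless responses $A_iW(X_i)$. On $\mathcal E$ we obtain

$$J(f_W)+\frac n2\int f_W^2\,d\mu\le2n\int W^2d\mu.\tag{4}$$

For a finite set $S\subset[0,1/2]^p$, define the seminorm

$$\|f\|_S^2=J(f)+t^{-2}\sum_{x\in S}f(x)^2+nf(x_*)^2 .$$

### A.2. Failure through variance

**Lemma 1.** *Suppose $|S|=M$, and for each $x\in S$ some $f\in\mathcal F$ has $f(x)=1$ and $\|f\|_S^2\le2t^{-2}$. Then $\mathcal R_n(\hat d)\gtrsim t^{1+\alpha}$.*

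*Proof.* Let $\mu$ put mass $1/(nt^2)$ at each point of $S$ and the rest at $x_*$. Then $\mu(S)\asymp t^\alpha$, and both $T_\pm=1-\chi\pm t/10$ give distributions in $\mathcal P$.

Work on $\mathcal E$, fix $x\in S$, and write $\hat f(x)=\sum_iw_iY_i$. Consider the responses

$$Z_i=\frac{A_i1\{X_i=x\}}{2n_{x,A_i}},$$

which satisfy $\|Z\|_2^2\le2t^2$. For these responses, (2) equals $\mathsf B(g,f)-2f(x)$ plus a constant. By the normal equations, the minimum of $\mathsf B(g,f)-2f(x)$ is $-\sum_iw_iZ_i$.

The function in the hypothesis has $\mathsf B(0,f)\le2\|f\|_S^2\le4t^{-2}$. Comparison with its best scalar multiple gives $\sum_iw_iZ_i\ge t^2/4$. Hence $\|w\|_2\ge t/(4\sqrt2)$.

Under $T_\pm$ we have $\hat f(x)=m_x+\sum_iw_i\xi_i\pm t/10$, where $m_x$ depends only on the covariates and treatments. The Paley–Zygmund inequality and symmetry give

$$\Big|m_x+\sum_iw_i\xi_i\Big|\ge\|w\|_2/\sqrt2\ge t/8$$

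with conditional probability at least $1/24$. On this event the two estimates have the same sign, so one of them is wrong at $x$. The two expected regrets therefore sum to at least $ct\mu(S)$. ∎

### A.3. Failure through bias

Set

$$b=h^\beta,\qquad t=h^{\beta-\kappa},\qquad \Lambda=t/b=h^{-\kappa},\qquad \delta=h/\Lambda .$$

Since $3\kappa\le\beta-1$, $(2+\alpha)\kappa\le\alpha(\beta-1)$ and $(1+\alpha)\kappa<\beta$, we have

$$b\ll t\ll\delta\ll h,\qquad \Lambda^2t^\alpha\le h^\alpha,\qquad \Lambda^2/\delta\le1/b,\qquad t\ll\Lambda^{-\alpha}.\tag{5}$$

Fix an integer $m\ge1$. Define the intervals $I_{-1}=[-2\delta,-\delta)$, $I_0=[0,\delta)$, and $I_j=[jh,jh+t)$ for $1\le j\le m$.

**Lemma 2.** *Let $\mathcal L\subset[0,1/2]^p$ be $h$-separated, and let $S\subset\mathcal L$ have $|S|\le M$. Let $z$ be an affine function, and let $\nu_j$ be a measure on $\mathcal L\cap\{z\in I_j\}$ for $-1\le j\le m$. Put*

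$$\Gamma=\Lambda(\nu_0-\nu_{-1})+\sum_{j=0}^m\lambda_j\nu_j .$$

*Assume that the $\lambda_j$ and the coefficients of $z$ are bounded by $C_1$, and that:*

*(i) each $\nu_j$ has mass at most $C_1$, $\nu_{-1}$ has mass at least $1/C_1$, and each atom has mass at least $1/(nt^\alpha h)$;*

*(ii) at most $C_1Mh^{2/3}$ points of $S$ have $|z|\le h^{2/3}$, and for each $j\ge1$ at most $C_1M\Lambda^{-\alpha}$ have $|z-jh|\le\Lambda^{-\alpha}$;*

*(iii) $|\Gamma z|\le\eta h$, and $|\Gamma f|\le\eta t\|f\|_S/\sqrt M$ for all $f\in\mathcal F$.*

*If $\eta$ is small enough in terms of $C_1$ and $m$, then $\mathcal R_n(\hat d)\gtrsim t^{1+\alpha}$.*

*Proof.* Call the support of $\nu_j$ layer $j$. For a large constant $C_2$, let

$$\mu=C_2\Lambda^2t^\alpha(\nu_{-1}+\nu_0)+t^\alpha\sum_{j=1}^m\nu_j+\frac{1}{nt^2}\,(\text{counting measure on }S),$$

with the remaining mass at $x_*$. By (5), the mass outside $x_*$ is $\lesssim h^\alpha$.

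*Step 1: a perturbation that vanishes on the two heavy layers.* Let $\chi_1$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. The function

$$(t/h)\,z\,\chi_1(z/h^{2/3})\,\chi$$

has Hölder norm $\lesssim(t/h)h^{-2(\beta-1)/3}\le1$. It equals $tz/h$ on all layers, and so is at most $2b$ in absolute value on layers $-1$ and $0$. Use bumps to set it to zero on these two layers, leaving it unchanged elsewhere on $\mathcal L$. Call the result $W$.

On $S$, we have $|W|\le th^{-1/3}1\{|z|\le h^{2/3}\}$. By (i) and (ii), $\int W^2d\mu\le Ct^{2+\alpha}$, with $C$ independent of $C_2$ and $\eta$. On $\mathcal E$, inequality (4) then gives

$$\|f_W\|_S^2\le CM,\qquad \nu_jf_W^2\le Ct^2\ \ (j\ge1),\qquad \nu_jf_W^2\le\frac{Ct^2}{C_2\Lambda^2}\ \ (j\le0).\tag{6}$$

*Step 2: the fit misses the perturbation.* Put $e=f_W-tz/h$. By (iii) and (6), $|\Gamma e|\le C\eta t$.

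Consider the part of $\Gamma e$ carried by layers $-1$ and $0$. The function $f_W$ contributes at most $Ct/\sqrt{C_2}$ in absolute value. The function $-tz/h$ contributes

$$-\frac t\delta(\nu_0z-\nu_{-1}z)+O(b)\le-\frac t{C_1}+O(b).$$

Take $C_2$ large and $\eta$ small. The other layers must make up the difference, so $|\sum_{j\ge1}\lambda_j\nu_je|\ge t/(2C_1)$.

Also $\nu_je^2\le Ct^2$ for $j\ge1$. By Cauchy–Schwarz, there is $\tau=c_1t$ with $0<c_1\le1$ such that $\sum_{j\ge1}\nu_j\{|e|\ge4\tau\}\ge c$ on $\mathcal E$. Consequently there are a nonrandom $j\ge1$ and a nonrandom sign $\sigma$ with

$$\mathbb E\big[\nu_j\{\sigma e\le-4\tau\};\mathcal E\big]\ge c.\tag{7}$$

*Step 3: two distributions.* Define

$$U=\sigma(W-jt)+2\tau,\qquad T_0=c_1(z-jh)\chi+1-\chi,\qquad T_\pm=T_0\pm U .$$

At each point of $S$ outside the layers, add to $T_0$ a bump of height $0$, $2b$ or $4b$, chosen so that $|T_+|\ge b$ and $|T_-|\ge b$ there. This is possible because each requirement excludes at most one of the three heights. The functions $T_\pm$ have bounded Hölder norm.

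On layer $j$ we have $tz/h=jt+o(t)$. So $U=2\tau+o(t)$ and $0\le T_0\le\tau$ there, which gives $T_+\ge\tau/2$ and $T_-\le-\tau/2$. On the same layer, on $\mathcal E$, the coupled estimates satisfy

$$\hat f_+-\hat f_-=2f_U=2(\sigma e+2\tau)+o(t).$$

This is negative wherever $\sigma e\le-4\tau$. At such a point, $\hat f_+<0$ or $\hat f_->0$. By (7), the two expected regrets sum to at least $c\tau t^\alpha$.

*Step 4: small noise.* On $\mathcal L$ we have $|U|\le(t/h)|z-jh|+Ct$, and hence

$$|T_\pm|\ge(c_1/2)|z-jh|-Ct .$$

Thus $|T_\pm|\ge ch$ on every layer other than $j$. By (5), $|T_\pm|\ge t$ at the points of $S$ with $|z-jh|>\Lambda^{-\alpha}$. By (ii), the other points of $S$ outside the layers have total mass at most $C_1t^\alpha\Lambda^{-\alpha}=C_1b^\alpha$. Therefore

$$\mu(|T_\pm|\le s)\lesssim\begin{cases}0,&s<b,\\ b^\alpha,&b\le s<\tau/2,\\ t^\alpha,&\tau/2\le s<ch,\\ h^\alpha,&ch\le s<1/2.\end{cases}$$

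This verifies Assumption C. ∎

## Supplement B. Proof of Theorem 1

Let $\mathcal L=h\mathbb Z^p\cap[0,1/2]^p$, and put $N=|\mathcal L|\asymp h^{-p}$. For a small constant $\epsilon$, choose $h$ so that

$$nt^{2+\alpha}=\epsilon h^{\beta-p}.$$

Then $M\asymp\epsilon Nb\ll N$, and $t^{1+\alpha}$ has the order claimed in the theorem.

**Lemma 3.** *There is $S\subset\mathcal L$ with $|S|=M$ such that either the hypothesis of Lemma 1 holds, or*

$$|f(x)|\le t\|f\|_S\quad\text{for all }x\in\mathcal L,\ f\in\mathcal F.\tag{8}$$

*Proof.* For $\zeta>0$, add $\zeta\sum_{x\in\mathcal L}f(x)^2$ to every $\|f\|_S^2$. Evaluation at $x\in\mathcal L$ is then a bounded functional. Let $\phi_x$ represent it in the Hilbert space defined by the modified $\|\cdot\|_\emptyset$. Let $v_S(x)$ be its norm with respect to the modified $\|\cdot\|_S$. Put

$$\Delta(S)=\det\Big(I+t^{-2}\sum_{y\in S}\phi_y\otimes\phi_y\Big).$$

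The rank-one update formula gives $\Delta(S\cup\{x\})=\Delta(S)(1+v_S(x)^2/t^2)$ for $x\notin S$.

Choose $S$ of size $M$ to maximize $\Delta$. Suppose $v_S(y)>t$ for some $y$, which forces $y\notin S$. By maximality, every $x\in S$ satisfies

$$v_{S\setminus\{x\}}(x)\ge v_{S\setminus\{x\}}(y)\ge v_S(y)>t .$$

So some $f$ has $f(x)=1$ and $\|f\|^2_{S\setminus\{x\}}\le t^{-2}$. This is the hypothesis of Lemma 1.

If this happens for no $\zeta$, then (8) holds with the modified seminorm for each $\zeta$. One set $S$ occurs along a sequence $\zeta\to0$, and it satisfies (8). ∎

By Lemma 1 we may now assume (8). We construct the objects of Lemma 2 with $m=p$.

Let $z(x)=u^\top x-v$, where $u$ is standard Gaussian and $v$ is independent and uniform on $[-1,1]$. Let $\nu_j$ be counting measure on $\mathcal L\cap\{z\in I_j\}$, divided by $N|I_j|$. Then $\Gamma f=N^{-1}\sum_xG(z(x))f(x)$, where

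$$G=\frac\Lambda\delta(1_{I_0}-1_{I_{-1}})+\sum_{j=0}^m\lambda_j\frac{1_{I_j}}{|I_j|}.$$

For a polynomial $P$ of degree at most $m$, the averages of $P(s/h)$ over $I_0,\dots,I_m$ converge to $P(0),\dots,P(m)$. These limits form a basis of the dual space. The integral of $P(s/h)$ against the first term of $G$ converges to $2P'(0)$. So there are bounded, nonrandom $\lambda_j$ for which $G$ is orthogonal to all polynomials of degree at most $m$. By (5),

$$\int|G|\lesssim\Lambda,\qquad\int G^2\lesssim\Lambda^2/\delta+1/t\lesssim1/b .$$

**Lemma 4.** *If $\Phi$ is a fixed map from $\mathcal L$ to the unit ball of a Hilbert space, then $\mathbb E\|\Gamma\Phi\|^2\lesssim1/(Nb)$.*

*Proof.* The integrand is nonnegative, so we may extend the integral over $v$ to the whole line. Expanding the square gives

$$\mathbb E\|\Gamma\Phi\|^2\le N^{-2}\sum_{x,y}|k(x,y)|,\qquad k(x,y)=\mathbb E\int G(u^\top x-v)G(u^\top y-v)\,dv .$$

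On the diagonal, $k(x,x)=\int G^2\lesssim1/b$. For $x\ne y$,

$$k(x,y)=\iint G(s)G(s')\varphi(s-s')\,ds\,ds',$$

where $\varphi$ is the centered normal density with standard deviation $\|x-y\|_2$. Its derivative of order $m+1$ is bounded by $C\|x-y\|_2^{-m-2}$.

The support of $G$ has diameter $O(h)$. Subtracting the Taylor polynomial of degree $m$ in $s$ therefore gives

$$|k(x,y)|\lesssim\Lambda^2h^{m+1}\|x-y\|_2^{-m-2}.$$

Since $m+2>p$, the sum over $y\ne x$ is $\lesssim\Lambda^2/h\le1/b$. ∎

We now verify the conditions of Lemma 2. Each $z(x)$ has density at most $1/2$, and density at least $c$ on $I_{-1}$. Hence $\mathbb E\nu_j(\mathcal L)\le1/2$ and $\mathbb E\nu_{-1}(\mathcal L)\ge c$. For $x\ne y$,

$$\mathbb P\big(z(x),z(y)\in I_{-1}\big)\le\frac\delta2\,\mathbb P(|u^\top(x-y)|\le\delta)\lesssim\frac{\delta^2}{\|x-y\|_2}.$$

As $p\ge2$ and $N\delta\to\infty$, this gives $\mathbb E[\nu_{-1}(\mathcal L)^2]\lesssim1$. By Paley–Zygmund, $\nu_{-1}(\mathcal L)\ge c$ with probability at least $c$.

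By (8), we can write $f(x)=t\langle f,\Phi(x)\rangle$ in the Hilbert space defined by $\|\cdot\|_S$, with $\|\Phi(x)\|\le1$. This map does not depend on $(u,v)$. Apply Lemma 4 to it, and also to the map $x\mapsto(1,x)/\sqrt{1+p}$.

Now apply Markov's inequality, with large constants, to these two second moments, to $\|u\|_2$, to the masses $\nu_j(\mathcal L)$, and to the counts in (ii). We obtain a realization of $(u,v)$ for which the total-mass bounds in (i) and the counts in (ii) hold, with $C_1$ independent of $\epsilon$. For this realization,

$$|\Gamma f|\le\frac{Ct\|f\|_S}{\sqrt{Nb}}\le C\sqrt\epsilon\,\frac{t\|f\|_S}{\sqrt M},\qquad |\Gamma z|\le\frac C{\sqrt{Nb}}\asymp h^{(p-\beta)/2}\ll h .$$

So (iii) holds when $\epsilon$ is small. Finally, each atom of $\nu_j$ has mass at least $1/(N\delta)$, and $nt^\alpha h/(N\delta)\asymp\epsilon/t\to\infty$. Lemma 2 completes the proof. ∎

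## Supplement C. Proof of Theorem 2

**Part (a).** Replace $n$ by the size of the last fold. Choose $h$ so that $nt^{2+\alpha}=\epsilon h^{-p}$, with $t=h^{\beta_\alpha}$ and $\epsilon$ small. Then $t^{1+\alpha}\asymp n^{-r(p/\beta_\alpha)}$.

If $\theta\le(m+3)h$, then $[0,1/2]^p$ contains at least $M$ grid cubes. Let $S$ consist of the centers of $M$ of them. The indicators of these cubes satisfy the hypothesis of Lemma 1.

If $\theta>(m+3)h$, we apply Lemma 2 inside the corner cube, with $S=\emptyset$ and $z=x_1-h$. Put $s_{-1}=-2\delta$ and $s_j=jh$ for $0\le j\le m$. Let $\nu_j$ put mass $2^{-m}\binom{m+1}{i}$ at $(h+s_j,ih,0,\dots,0)$. Here $i\in\{0,\dots,m+1\}$ is odd when $j=-1$ and even otherwise. These are probability measures, and their atoms are $h$-separated.

The odd and even binomial weights have the same moments up to order $m$. Hence, for each $f\in\mathcal F$, there is one polynomial $F$ of degree at most $m$ with $\nu_jf=F(s_j)$ for all $j$. Lagrange interpolation expresses $\Lambda(F(0)-F(-2\delta))$ as a combination of $F(0),\dots,F(mh)$ with bounded coefficients. So we can choose bounded $\lambda_j$ for which $\Gamma$ vanishes on $\mathcal F$, and in particular on $z$. Lemma 2 applies.

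**Preliminaries for the upper bounds.** For any regression method in the recursion of Section 3.2, put

$$e_k(x)=\min\Big\{\max_a|\hat Q_k(x,a)-Q_k(x,a)|,\ 2KB\Big\}.$$

Then $|\hat V_k-V_k|\le e_k$, and a wrong decision implies $|T_k|\le e_k$. By (1) and positivity,

$$\mathbb E\,\mathrm{Reg}(\hat d)\lesssim\sum_k\sum_ss\,\mathbb P\big(s<|T_k(X_k)|\le2s,\ e_k(X_k)>s\big),\tag{9}$$

where $s\le KB$ runs over the integer powers of two. Conditionally on the later folds, the stage-$k$ responses have the form

$$Z=Q_k(X_k,A_k)+\xi+\rho,\qquad \mathbb E[\xi\mid X_k,A_k]=0,\quad|\xi|\le2KB,\quad|\rho|\le e_{k+1}(X_{k+1}),\tag{10}$$

with $e_{K+1}=0$.

We bound the error at a new observation by adding that observation to the fold. By exchangeability, it then suffices to bound the average leave-one-out error in the enlarged fold.

**Part (b).** Fix a cube and a treatment. Let $\Pi$ be the least-squares projection matrix for the corresponding observations. Its rank is bounded, so only $O(1)$ indices have $\Pi_{ii}>1/2$. At every other index, the leave-one-out fit is unique and equals

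$$\sum_{j\ne i}\frac{\Pi_{ij}Z_j}{1-\Pi_{ii}}.$$

This formula reproduces polynomials. The off-diagonal part of $\Pi$ has operator norm at most one and bounded Frobenius norm. Subtract a Taylor polynomial of $Q_k$ and use (10). The expected sum of the truncated squared errors is then $\lesssim1+\mathbb E\sum_i(\theta^{2\beta}+\rho_i^2)$.

By positivity, every union $\mathcal U$ of grid cubes therefore satisfies

$$\mathbb E[e_k^2;X_k\in\mathcal U]\lesssim\frac{\theta^{-p}}n+\theta^{2\beta}\,\mathbb P(X_k\in\mathcal U)+\mathbb E[e_{k+1}^2;X_k\in\mathcal U].$$

Since $X_k$ is a subvector of $X_{k+1}$, the event $\{X_k\in\mathcal U\}$ is also a union of cubes at stage $k+1$. Backward induction removes the last term.

Let $\mathcal U$ be the union of the cubes that meet $\{|T_k|\le2s\}$. As $T_k$ is Lipschitz, $\mathbb P(X_k\in\mathcal U)\lesssim(s+\theta)^\alpha$. Put $E=\theta^{2\beta+\alpha}\asymp\theta^{-p}/n$. By (9), Assumption C and Markov's inequality,

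$$\mathbb E\,\mathrm{Reg}(\hat d)\lesssim\sum_s\min(s^{1+\alpha},E/s)+\sum_{s>\theta}\theta^{2\beta}s^{\alpha-1}\lesssim E^{\frac{1+\alpha}{2+\alpha}}+E\theta^{-1}\log(1/\theta).$$

The first term equals $E\theta^{-\beta_\alpha}$. It dominates because $\beta_\alpha>1$, and it has the claimed order.

**Part (c).** For $m=0$, the leave-one-out weights are nonnegative and sum to one. A perturbation bounded by $C\theta^\beta$ therefore changes the fit by at most $C\theta^\beta$.

Split $\rho$ into such a bounded part and its excess, and apply the calculation in (b) to the excess and to $\xi$. Backward induction gives constants $C_k$ with

$$\mathbb E(e_k-C_k\theta^\beta)_+^2\lesssim\theta^{-p}/n .$$

Then (9) bounds the regret by a multiple of $\theta^{\beta(1+\alpha)}+(\theta^{-p}/n)^{(1+\alpha)/(2+\alpha)}$, which has the claimed order. ∎

## Supplement D. Proof of Theorem 3

**Lemma 5.** *In a finite family of vectors in $\mathbb R^D$, all but at most $DR$ members are linear combinations of the others with $\|w\|_1\le D$ and $\|w\|_\infty\le1/R$. Here $R$ is any positive integer.*

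*Proof.* Choose from the family a basis of its span with maximal volume. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. Remove the basis and repeat, $R$ times in all. For each remaining vector, average its $R$ representations. ∎

Put $q=2+p/\beta$. We show that, in the setting (10) and for $0<s\le2KB$,

$$\mathbb P(e_k(X_k)>s)\lesssim\frac1{ns^q}+\frac1s\,\mathbb E\Big[|\rho|;\ |\rho|>\frac s{6D}\Big].\tag{11}$$

Fix a treatment and consider its observations in the enlarged fold. Let $l_i$ be the level selected at $X_i$ when observation $i$ is left out, with $l_i=-1$ if none is feasible.

Apply Lemma 5 to the vectors of monomials in each cube. At most $DR_l$ observations in a cube of level $l$ are infeasible at that level. It follows that

$$\#\{i:l_i<l\}\lesssim2^{lp}R_l\lesssim2^{l\beta q}.\tag{12}$$

It also follows that each cube of level $l$ contains at most $2^pDR_{l+1}\lesssim R_l$ observations with $l_i=l$. We count the observations at which each of three error terms exceeds $s/3$.

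*Approximation.* By (3) and Taylor's theorem, this term is $\lesssim2^{-l_i\beta}$. By (12), it exceeds $s/3$, or no level is feasible, at $\lesssim s^{-q}$ observations.

*Noise.* The weights depend only on the covariates and treatments, and $\|w\|_2^2\le D/R_{l_i}$. By Hoeffding's inequality and (12), the expected count is

$$\lesssim\sum_{l\ge0}2^{l\beta q}\exp(-cs^24^{l\beta})\lesssim s^{-q}.$$

*Error from the next stage.* Put $\rho_j'=|\rho_j|1\{|\rho_j|>s/(6D)\}$. Call a cube of level $l$ *heavy* if the $\rho'_j$ in it sum to more than $sR_l/6$. By (3), $|\sum_jw_j\rho_j|>s/3$ is possible only if the selected cube is heavy. So the count is at most a constant times the sum of $R_l$ over all heavy cubes.

There are finitely many heavy cubes, and each contains a minimal one. Since $R_l$ grows geometrically, the sum over all ancestors of a minimal heavy cube is at most a constant times that cube's own term. The minimal heavy cubes are disjoint. The count is therefore $\lesssim s^{-1}\sum_j\rho_j'$.

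Dividing by the fold size and using positivity proves (11).

If $\mathbb P(|\rho|>s)\lesssim1/(ns^q)$ for all $s$, then the last term of (11) is also $\lesssim1/(ns^q)$, because $q>1$. Backward induction gives $\mathbb P(e_k>s)\lesssim1/(ns^q)$ at every stage. By (9),

$$\mathbb E\,\mathrm{Reg}(\hat d)\lesssim\sum_s\min\big(s^{1+\alpha},s^{1-q}/n\big)\lesssim n^{-(1+\alpha)/(q+\alpha)}=n^{-r(p/\beta)}.$$

If the nonzero values of $|T_k|$ are bounded away from zero, only boundedly many terms of (9) remain, and each is $\lesssim1/n$. ∎

## Supplement E. Proof of Proposition 1

Put $t=n^{-1/(2+\alpha+p/\beta)}$.

For the lower bound, use the construction of Section A.1, but let $Y_K\in\{\pm1\}$ have mean $A_KT(X_K)$. Put mass $1/(nt^2)$ at each point of a grid of spacing $t^{1/\beta}$ in $[0,1/2]^p$, and the rest at $x_*$. The grid has total mass $\asymp t^\alpha$. Let $T(x_*)=1/2$, and use bumps to give $T$ arbitrary values $\pm t$ on the grid. Samples that differ in one sign have bounded Kullback–Leibler divergence. Assouad's lemma gives regret $\gtrsim t^{1+\alpha}$.

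For direct search, maximize the inverse probability weighted value over the rules $d_k=\operatorname{sign}f_k$, with each $f_k$ in a sup-norm $t$-net of $\mathcal C^\beta(L)$. This class has log-cardinality $\lesssim t^{-p/\beta}$, and it contains a regime with regret $\lesssim t^{1+\alpha}$.

The weighted outcomes for $d$ and for the optimal regime are bounded. They differ only on trajectories that follow $d$ until a stage at which $d_kT_k<0$. By (1), Assumption C and positivity, this event has probability

$$\lesssim\inf_{s>0}\big(s^\alpha+\mathrm{Reg}(d)/s\big)\lesssim\mathrm{Reg}(d)^{\alpha/(1+\alpha)}.$$

Bernstein's inequality and a union bound give expected regret $\lesssim t^{1+\alpha}+(t^{-p/\beta}/n)^{(1+\alpha)/(2+\alpha)}\asymp t^{1+\alpha}$. Theorem 3 gives the same rate without propensity scores. ∎
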